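\documentclass[11pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\mb}{\bar m}

\begin{document}

\title[Curved dividend barriers for an insurance group]{Curved Dividend Barriers for a Weakly Coupled Insurance Group with Surplus-Dependent Default Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jin, Liao, Yang and Yu proved that an insurance group with contagious defaults should pay dividends at barriers determined by the default state. They asked whether barriers remain optimal when defaults cause partial losses and the intensities depend on the surplus. We study this question for any number of subsidiaries, proportional losses and a nonsingular correlation matrix. The intensities are smooth, bounded in $C^2$, and uniformly close to one of two reference models. The first has arbitrary contagion and no surplus dependence. The second has total losses, no contagion, and surplus dependence subject to a slope condition. We prove that the value function is the unique classical solution of linear growth of the recursive system of variational inequalities. The unique optimal strategy reflects each surplus at a barrier that is a function of the default state and of the other surpluses. For a class of two-subsidiary models, no barriers depending on the default state alone are optimal for all initial surpluses. An example shows that the constant in the slope condition cannot be raised and that the $C^2$ bound cannot be replaced by a Lipschitz bound.
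\end{abstract}

\maketitle

\section{Introduction}

In the dividend problem of de Finetti \cite{Finetti}, an insurer weighs early payments to its shareholders against the risk of ruin. For a single diffusion surplus, the solution is reflection at a barrier under mild conditions on the drift, see \cite{SLG,AT}. If the coefficients follow a Markov chain and the drifts are positive, the barrier depends on the regime \cite{JP}.

Jin, Liao, Yang and Yu \cite{JLYY} considered a group of $N$ subsidiaries in which each default raises the default intensities of the survivors. Their Theorem 2.1 states that the value function is the classical solution of a recursive system of Hamilton--Jacobi--Bellman variational inequalities (HJBVIs). It also states that subsidiary $i$ should pay at a level $m_i(z)$ determined by the default state $z$. Qiu, Jin and Li \cite{QJL1,QJL2} added reinsurance and risk sharing to this model of exogenous contagion. In \cite[Section 6]{JLYY} two more realistic features are proposed: a default may destroy only part of the surplus, and a larger surplus may lower the default intensity. The optimality of barriers is left there as an open problem.

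For one company, surplus-dependent default is well studied. Barriers are shown to be optimal in the models of \cite{AGS,MR,AWZ}, while Bodnariu, Engler and Rodosthenous \cite{BER} find disconnected payment regions for a step intensity. A group presents a further difficulty. A dividend paid by one subsidiary changes its default intensity and hence, through contagion, the prospects of all the others. The decomposition into functions of one variable, on which \cite{JLYY} rests, is lost, and one faces $N$ interacting free boundaries.

Multidimensional singular control is usually studied under convexity. We refer to \cite{SS,WCM} and to the recent work \cite{CQ} on concave value functions in $\mathbb R^n$. Dianetti and Ferrari \cite{DF} construct the optimal reflection for convex problems with one controlled coordinate. In our problem every coordinate is controlled, each is absorbed separately at zero, and concavity of the value function is not available.

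We extend the theorem of \cite{JLYY} to a neighbourhood of two families of separable models. The extension covers arbitrary contagion and proportional losses when the surplus dependence is weak. For total losses, it also covers surplus dependence satisfying an explicit slope condition when the contagion is weak. We obtain a classical solution, a barrier $m_i(x,z)$ for each subsidiary, a strong solution of the reflection problem, and uniqueness of the optimal strategy. We also prove that the barriers can be genuinely curved and that some restriction on the intensities is necessary. The theorem is perturbative: we do not compute the size of the neighbourhood, and we require smooth intensities and a nonsingular correlation matrix.

The main step is a weighted diagonal dominance inequality for the $k$-th row of the Hessian near the $k$-th free boundary. The weights vanish where another subsidiary is close to ruin. We prove the inequality for a penalized equation, in the tradition of \cite{Evans,SS}, by Bernstein's method and a continuity argument that treats all rows at once. To pass from approximate to exact monotonicity we adapt Caffarelli's device from the obstacle problem \cite{Caf}, which combines a directional derivative with a multiple of the solution. The inequality gives $C^2$ regularity, including at the points where free boundaries meet. It also makes the reflection map a contraction, as in Harrison and Reiman \cite{HR}.

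Section \ref{sec:model} formulates the model and states the results. Section \ref{sec:sep} solves the separable models, and Section \ref{sec:coupled} the coupled ones. Section \ref{sec:ver} proves the verification theorem. The two complementary propositions are proved in Appendix \ref{app}.

\section{Model Formulation}\label{sec:model}

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions. It carries an $\mathbb F$-Brownian motion $(W_1,\dots,W_N)$ with positive definite correlation matrix $(\rho_{ij})$. It also carries independent $\mathbb F$-Poisson random measures $\Pi_1,\dots,\Pi_N$ on $(0,\infty)^2$ with Lebesgue intensity. We fix positive constants $a_i,b_i,\alpha_i$ and $r$.

The surplus $X$ takes values in $\cO:=[0,\infty)^N$ and the default state $Z$ in $\{0,1\}^N$. The $l$-th default has intensity $\lambda_l(X,Z)\ge0$ and leaves subsidiary $i$ with a fraction $\kappa_{il}\in[0,1]$ of its surplus. We put $K_lx:=(\kappa_{1l}x_1,\dots,\kappa_{Nl}x_N)$. We write $x^{(l)}$ for $x$ with $x_l$ replaced by $0$, and $z^l$ for $z$ with $z_l$ replaced by $1$. The total losses of \cite{JLYY} correspond to $K_lx=x^{(l)}$.

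Given cumulative dividends $D=(D_1,\dots,D_N)$ and $(X,Z)(0-)=(x,z)$, the dynamics are
\begin{align*}
dX_i(t)&=\mathbf 1_{\{t<\tau_i\}}\big(a_i\,dt-b_i\,dW_i(t)\big)-\sum_l(1-\kappa_{il})X_i(t-)\,dZ_l(t)-dD_i(t),\\
dZ_l(t)&=(1-Z_l(t-))\int_0^\infty\mathbf 1_{\{y\le\lambda_l(X(t-),Z(t-))\}}\,\Pi_l(dt,dy),
\end{align*}
where $\tau_i:=\inf\{t\ge0:X_i(t)=0\}$. A strategy $D$ is admissible if it is adapted, nondecreasing and c\`adl\`ag, $D(0-)=0$, and $X$ stays in $\cO$. In particular $X_i=0$ from time $\tau_i$ on. As in \cite{JLYY}, ruin does not itself change the default state. The value function is
\[
f(x,z):=\sup_DJ(x,z,D),\qquad J(x,z,D):=\E\sum_i\alpha_i\int_{[0,\infty)}e^{-rt}\,dD_i(t).
\]

Let $I(x):=\{i:x_i>0\}$. The sets $\cO_I:=\{x:I(x)=I\}$ are the \emph{faces} of $\cO$, and the open orthant is one of them. Define
\begin{align*}
\cA g&:=\sum_{i\in I(x)}a_i\partial_ig+\frac12\sum_{i,j\in I(x)}\rho_{ij}b_ib_j\partial_{ij}g,\\
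\cJ^\lambda g(x,z)&:=rg(x,z)+\sum_{l:\,z_l=0}\lambda_l(x,z)\big(g(x,z)-g(K_lx,z^l)\big),
\end{align*}
and $\cA_ig:=a_ig'+\frac12b_i^2g''$ for functions of one variable. The system of HJBVIs is
\begin{equation}\label{HJB}
\max\Big\{\cA g-\cJ^\lambda g,\ \max_{i\in I(x)}(\alpha_i-\partial_ig)\Big\}=0\qquad\text{on }\cO\times\{0,1\}^N.
\end{equation}
A \emph{classical solution} is continuous on $\cO$, is $C^2$ on each face, and satisfies \eqref{HJB} at every point.

We call $\lambda^0$ a \emph{reference intensity} in either of the following cases.
\begin{itemize}
\item[(A)] $\lambda^0_l(x,z)=\lambda_l^0(z)\ge0$, and the fractions $\kappa_{il}$ are arbitrary.
\item[(B)] $K_lx=x^{(l)}$ and $\lambda_l^0(x,z)=\gamma_l(x_l)$, where $\gamma_l\ge0$ is $C^3$ and $-a_l\gamma_l'<(r+\gamma_l)^2$.
\end{itemize}
Lemma \ref{lem:ref} associates constant barriers $\mb_i(z)>0$ with each reference intensity. Our main result is the following.

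\begin{thm}\label{main}
Let $\lambda^0$ be a reference intensity and let $B,\delta>0$. There exist $L,\varepsilon>0$ with the following property. Suppose that the functions $\lambda_l(\cdot,z)\in C^3(\cO)$ are nonnegative and satisfy, for all $l$ and $z$,
\begin{equation}\label{close}
\|\lambda_l(\cdot,z)\|_{C^2(\cO)}\le B,\qquad\sup_{[0,L]^N}|\lambda_l(\cdot,z)-\lambda_l^0(\cdot,z)|\le\varepsilon .
\end{equation}
\begin{itemize}
\item[(i)] The value function is the unique classical solution of \eqref{HJB} with at most linear growth.
\item[(ii)] There are positive functions $m_i(x,z)$, independent of $x_i$ and locally Lipschitz on each face, such that $|m_i(x,z)-\mb_i(z)|\le\delta$ and, for $x_i>0$,
\[
\partial_if(x,z)=\alpha_i\iff x_i\ge m_i(x,z).
\]
\item[(iii)] For each initial state there is exactly one admissible strategy $D^*$ such that, for all $i$ and $t\ge0$,
\begin{equation}\label{Sk}
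X_i(t)\le m_i(X(t),Z(t)),\qquad\int_{[0,\infty)}\mathbf 1_{\{X_i(s)<m_i(X(s),Z(s))\}}\,dD_i^*(s)=0 .
\end{equation}
It is optimal, and it is the only optimal strategy.
\end{itemize}
\end{thm}

\begin{rem}
If $\lambda=\lambda^0$ is of type (A), then $m_i=\mb_i$ by (i) and Lemma \ref{lem:ref}. With $K_lx=x^{(l)}$ this is \cite[Theorem 2.1]{JLYY} for a nonsingular correlation matrix. Theorem \ref{main} also applies to $\lambda_l=\lambda_l^0(z)e^{-cx_l}$ with arbitrary $\lambda^0(z)$ and small $c>0$. For total losses it applies to $\lambda_l=\gamma_l(x_l)+\sum_jc_{lj}z_j$ with $\gamma_l\in C_b^3$ as in (B) and small $c_{lj}\ge0$. In general each intensity may depend on the whole surplus vector, and no monotonicity is required.
\end{rem}

The dependence of the barriers on $x$ cannot be removed.

\begin{prop}\label{curved}
Let $N=2$, $K_lx=x^{(l)}$ and $\lambda_i(x,z)=\gamma_i(x_i)+c_iz_{3-i}$. Assume that $c_1,c_2>0$, that $\gamma_1$ is strictly decreasing and $\gamma_2$ is nonincreasing, and that the hypotheses of Theorem \ref{main} hold. Then no choice of barriers depending only on the default state is optimal for all initial states.
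\end{prop}

The next result shows that the right-hand side of the slope condition in (B) cannot be multiplied by a constant larger than one. It also shows that the $C^2$ norm in \eqref{close} cannot be replaced by the $C^1$ norm. It is a smooth, quantitative version of the phenomenon found in \cite{BER}.

\begin{prop}\label{sharp}
Let $N=1$, $\kappa_{11}=0$, $\gamma^0>0$ and $c>1$. There are smooth, positive, nonincreasing intensities $\gamma$ with $-a_1\gamma'\le c(r+\gamma)^2$, arbitrarily close to the constant $\gamma^0$ in the uniform norm, for which no barrier is optimal for all initial surpluses.
\end{prop}

\section{Analysis of HJBVIs: Separable Models}\label{sec:sep}

We first solve the reference models. In case (A) we use the backward recursion and the concavity argument of \cite{JLYY}; see also \cite{JP}. After a time change, the condition in (B) is the strict form of the drift condition in \cite{SLG}. We give the proofs because the strict inequalities in (R3) are needed later.

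\begin{lem}\label{lem:ref}
Let $\lambda^0$ be a reference intensity. There are numbers $\mb_i(z)>0$ and functions $f_i(\cdot,z),\Psi_i(\cdot,z)\in C^{2,1}_{\rm loc}([0,\infty))$ such that $f^0(x,z):=\sum_if_i(x_i,z)$ satisfies $\cJ^{\lambda^0}f^0=\sum_i\Psi_i(x_i,z)$ and, for each $z$:
\begin{itemize}
\item[(R1)] $f_i$ is concave, $f_i(0)=0$, $f_i'>\alpha_i$ on $[0,\mb_i)$, and $f_i'=\alpha_i$ on $[\mb_i,\infty)$;
\item[(R2)] $\Psi_i(0)=0$ and $\cA_if_i=\Psi_i$ on $[0,\mb_i]$;
\item[(R3)] $\Psi_i'(\mb_i)>0$, $\Psi_i>\Psi_i(\mb_i)=a_i\alpha_i$ on $(\mb_i,\infty)$, and $\Psi_i(\infty)=\infty$.
\end{itemize}
In particular $f^0$ is a classical solution of \eqref{HJB} for $\lambda=\lambda^0$.
\end{lem}

\begin{proof}
\emph{Case (A).} We use backward induction on the number of defaults. Put
\[
\mu:=r+\sum_{l:\,z_l=0}\lambda_l^0(z),\qquad h(s):=\sum_{l:\,z_l=0}\lambda^0_l(z)f_i(\kappa_{il}s,z^l).
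\]
Then $h$ is $C^2$ and concave, $h(0)=0$, and $0\le h(s)\le(\mu-r)\alpha_is+C$. For $m>0$ let $v_m$ solve $\cA_iv=\mu v-h$ on $[0,m]$ with $v(0)=0$ and $v'(m)=\alpha_i$. The maximum principle and Hopf's lemma give $v_m\ge0$ and $v_m'(0)>0$, so $v_m''(0)<0$. Moreover $(\cA_i-\mu)v_m''=-h''\ge0$.

The continuous function
\[
q(m):=\tfrac12b_i^2v_m''(m)=\mu v_m(m)-h(m)-a_i\alpha_i
\]
is negative for small $m$. If $q(m)\le0$, then $v_m$ is concave by the maximum principle. Hence $v_m(m)\ge\alpha_im$ and $q(m)\ge r\alpha_im-C$. Thus $q(m)>0$ for large $m$, and $q$ has a zero $\mb_i$.

Let $f_i$ be $v_{\mb_i}$, continued with slope $\alpha_i$, and let $\Psi_i:=\mu f_i-h$. The strong maximum principle and Hopf's lemma give $f_i''<0$ on $[0,\mb_i)$ and $\Psi_i'(\mb_i)=\frac12b_i^2f_i'''(\mb_i-)>0$. On $[\mb_i,\infty)$ the derivative $\Psi_i'=\mu\alpha_i-h'$ is nondecreasing. This proves (R1)--(R3).

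\emph{Case (B).} Put $q:=r+(1-z_i)\gamma_i$, so that $(a_i/q)'<1$. Let $\cA_i\psi=q\psi$ with $\psi(0)=0$ and $\psi'(0)=1$. Then $\psi''(0)<0$. As long as $\psi''\le0$ we have $a_i\psi'(s)\ge q(s)\psi(s)>0$ and $\psi(s)\ge s\psi'(s)$, whence $s\le a_i/r$. So $\psi''$ has a first zero $\mb_i$. Let $f_i:=\alpha_i\psi/\psi'(\mb_i)$ on $[0,\mb_i]$, continued with slope $\alpha_i$, and let $\Psi_i:=qf_i$. Properties (R1) and (R2) are clear, and (R3) follows from
\[
\Psi_i(s)-a_i\alpha_i=\alpha_iq(s)\int_{\mb_i}^s\big(1-(a_i/q)'\big),\qquad s\ge\mb_i.\qedhere
\]
\end{proof}

\section{Analysis of HJBVIs: Coupled Models}\label{sec:coupled}

\subsection{\textit{An Auxiliary Variational Inequality}}
Choose $\eta_0\in(0,1]$ with $4\eta_0\le\mb_i(z)$ for all $i$ and $z$, and let
\[
\theta(s):=\min\{1,(s^+/\eta_0)^2\}.
\]
We now fix $z$ and omit it. Put $\Psi^0(x):=\sum_i\Psi_i(x_i)$ and $u_i^0:=f_i'-\alpha_i$. The function $u_i^0$ is nonincreasing and Lipschitz, and it is $C^3$ on $[0,\mb_i]$ by (R2). By (R3) there are $\eta_1\in(0,\eta_0]$ and $c_0>0$ such that, for all $i$,
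\begin{equation}\label{eta1}
\Psi_i'\ge2c_0\ \text{ on }[\mb_i-\eta_1,\mb_i+6\eta_1],\qquad\inf_{s\ge\mb_i+2\eta_1}\Psi_i(s)>\Psi_i(\mb_i+\eta_1).
\end{equation}
Let $P:=\prod_i[0,\mb_i+6\eta_1]$ and $Q:=\prod_i[0,\mb_i+2\eta_1)$.

We call a family of functions on $\cO$ \emph{tame} if its members are locally $C^{2,1/2}$ on each face and the following holds on every bounded set. The members are uniformly bounded and uniformly Lipschitz, and for each $\eta>0$ they satisfy
\[
\theta(x_j)|\partial_{jk}g(x)|\le C_\eta\qquad\text{whenever }x_j>0,\ x_k\ge\eta,
\]
with a common constant. The case $j=k$ is included. The next proposition is one step of the backward recursion.

\begin{prop}\label{aux}
Let $\mu\ge r$ and $\Psi$ range over a tame family, and put $\epsilon:=\sup_P|\Psi-\Psi^0|$. For small $\epsilon$ there is a function $F$ on $\cO$ with the following properties.
\begin{itemize}
\item[(a)] The functions $F$ form a tame family and have bounded gradients. Also $\sup_\cO|F-f^0|\to0$ as $\epsilon\to0$.
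\item[(b)] For $x_k>0$ we have $\partial_kF\ge\alpha_k$, with equality if and only if $x_k\ge m_k(x)$. The function $m_k\ge3\eta_0$ is independent of $x_k$, is locally Lipschitz on each face, and tends to $\mb_k$ uniformly as $\epsilon\to0$. Moreover
\begin{equation}\label{quarter}
|m_k(x)-m_k(y)|\le\tfrac14|x-y|_\infty\quad\text{if }x_j\wedge y_j\ge\eta_0\text{ for every $j$ with }x_j\ne y_j.
\end{equation}
\item[(c)] The residual $\cR:=\mu(F-f^0)+\Psi-\cA F$ is nonnegative on $Q$. It vanishes at $x\in Q$ if and only if $x_k\le m_k(x)$ for all $k$.
\end{itemize}
\end{prop}

The proof occupies Sections \ref{ss:pen}--\ref{ss:main}.

\subsection{\textit{The Penalized Equation}}\label{ss:pen}
Fix a face $\cO_I$. All indices now belong to $I$, and all maps act on these coordinates only. For large $n$ we use the following smooth functions.
\begin{itemize}
\item $\beta(s):=n^{-2}\beta_*(n^3s)$, where $\beta_*$ is convex, $\beta_*=0$ on $[2,\infty)$ and $\beta_*'=-1$ on $(-\infty,1]$. Thus $-n\le\beta'\le0$, $\beta(s)\ge-ns$, $\beta(0)\le2n^{-2}$ and $\beta''\le Cn^4$. Also $\beta''=0$ outside $(n^{-3},2n^{-3})$.
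\item $\chi$ is nondecreasing, equal to $0$ on $[0,\eta_0]$ and to $1$ on $[2\eta_0,\infty)$.
\item $\varsigma_j:=\varsigma(nx_j)$, where $\varsigma$ is nondecreasing, $\varsigma(s)=s$ for $s\le\frac12$, and $\varsigma=1$ on $[1,\infty)$.
\item $Tx:=(T_j(x_j))_j$, where $0\le T_j'\le1$, $T_j(s)=s$ for $s\le\mb_j+4\eta_1$, and $T_j$ is constant on $[\mb_j+5\eta_1,\infty)$.
\item $T^nx:=(T_j^n(x_j))_j$, where $T_j^n=T_j$ on $[1/n,\infty)$, $0\le(T_j^n)'\le1$, and $T_j^n$ is a positive constant near $0$.
\end{itemize}
For $t\in[0,1]$ put $\tilde\mu:=((1-t)r+t\mu)\circ T^n$ and $\tilde\Psi:=((1-t)\Psi^0+t\Psi)\circ T^n$. We seek $V=f^0+w$ on $\cO_I$, with $w$ bounded, such that
\begin{equation}\label{pen}
\cA^nV+\sum_j\chi(x_j)\beta(u_j)+n(w\circ T-w)=\tilde\mu w+\tilde\Psi,\qquad u_j:=\partial_jV-\alpha_j,
\end{equation}
where $\cA^n:=\sum_j\varsigma_j^2a_j\partial_j+\frac12\sum_{i,j}\varsigma_i\varsigma_j\rho_{ij}b_ib_j\partial_{ij}$. The factors $\varsigma_j$ replace absorption at zero by slowing down, and the nonlocal term forces very large surpluses to be paid out. With $U:=V-\alpha\cdot x$ we have $w\circ T-w=U\circ T-U$.

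In the coordinates $y_j:=\int_1^{x_j}ds/\varsigma(ns)$, equation \eqref{pen} for $U$ is uniformly elliptic on $\mathbb R^I$ with data in $C_b^{2,1/2}$. A uniformly elliptic operator with coefficients in $C_b^{0,1/2}$ and zeroth-order coefficient at most $-r$ is an isomorphism $C_b^{2,1/2}\to C_b^{0,1/2}$, see \cite[Chapter 4]{Krylov}. Multiply the nonlinear and nonlocal terms by a parameter in $[0,1]$. The maximum principle bounds $U$. Since these terms are Lipschitz in $(U,\nabla U)$, Schauder estimates and interpolation bound $U$ in $C_b^{2,1/2}$. The same estimates make the linearized operators invertible. The method of continuity therefore gives a solution, and it lies in $C_b^{4,1/2}$ by differentiation. By the maximum principle it is unique and continuous in $t$ in the uniform norm. By interpolation it is continuous in $t$ in $C_b^2$. These norms refer to the coordinates $y$ and depend on $n$.

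From now on, constants $C$ do not depend on $n$, $t$ or the member of the tame family. We write $o(1)$ for quantities that tend to zero uniformly as $\epsilon+1/n\to0$. The word \emph{eventually} means for small $\epsilon+1/n$. We put $\theta_n(s):=\theta(s-1/n)$ and $\nabla^nv:=(\varsigma_j\partial_jv)_j$.

For a function $H(x,\xi)$ with a parameter $\xi\in\mathbb R^I$, define
\[
\cL H:=\cA^nH+\sum_j\chi(x_j)\beta'(u_j)\partial_jH+n\big(H(Tx,T'(x)\xi)-H(x,\xi)\big),
\]
where the derivatives act on $x$. At a maximum of $H$ over a set invariant under $(x,\xi)\mapsto(Tx,T'(x)\xi)$, with $x$ interior, we have $\cL H\le0$.

We argue as if suprema were attained. To justify this, subtract $\epsilon'\sum_j(1+y_j^2)^{1/2}$ from the test function. This does not affect maximality in $\xi$, and it weakens each inequality at the maximum by at most $C_n\epsilon'$. Every contradiction below has a margin independent of $\epsilon'$, so we may let $\epsilon'\to0$.

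There is $\nu>0$, depending only on the matrix $(\rho_{ij}b_ib_j)$, such that for convex $E$
\begin{equation}\label{chain}
\cL E(v)\ge E'(v)\cL v+\nu E''(v)|\nabla^nv|^2 .
\end{equation}
Differentiating \eqref{pen} gives, for $x_k>1/n$,
\begin{equation}\label{first}
\cL(\xi_ku_k)=\xi_k\big(G_k-\chi'(x_k)\beta(u_k)\big),\qquad G_k:=\partial_k(\tilde\mu w+\tilde\Psi).
\end{equation}

\subsection{\textit{First-Order Estimates}}

\begin{lem}\label{lem:first}
We have $\sup|w|=o(1)$ and $\sup\theta_n(x_k)|\partial_kw|=o(1)$. For fixed $\eta\in(0,\eta_1]$, eventually
\begin{align}
u_k&\ge\tfrac12u_k^0(\mb_k-\eta)&&\text{for }\eta_0\le x_k\le\mb_k-\eta,\label{pos}\\
G_k&\ge c_0&&\text{for }\mb_k-\eta_1\le x_k\le\mb_k+4\eta_1,\label{nondeg}\\
u_k&\le0&&\text{for }x_k\ge\mb_k+\eta,\label{neg}\\
u_k&\ge-C/n&&\text{for }\eta_0\le x_k\le\mb_k+3\eta_1.\label{low}
\end{align}
\end{lem}

\begin{proof}
\emph{Step 1: the bound on $w$.} By (R2),
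\[
\cA^nw+\sum_j\chi(x_j)\beta(u_j^0+\partial_jw)+n(w\circ T-w)-\tilde\mu w=\sum_jR_j(x_j)+o(1),
\]
where $R_j(s):=(\Psi_j(T_js)-\Psi_j(\mb_j))\mathbf 1_{\{s>\mb_j\}}\in[0,C]$. At a maximum of $w$ this gives $w\le o(1)$.

For the lower bound let $\tau>0$ and $\zeta(s):=1-e^{-s}$. Note that $\zeta'(s)+\zeta(s)-\zeta(T_js)\ge c>0$. At a minimum of $w+\tau\sum_j\zeta(x_j)$ we obtain
\[
\tilde\mu w\ge-C\tau-o(1)+\sum_{j:\,x_j>\mb_j}\big(cn\tau-R_j(x_j)\big).
\]
As $\tau$ is arbitrary, $\omega:=\sup|w|=o(1)$.

\emph{Step 2: the gradient bound.} Convexity gives $\beta(u_j)-\beta'(u_j)\partial_jw\le\beta(u_j^0)$, so $\cL w\ge-C$. Fix $\tau>0$. Choose a smooth nonincreasing $g\ge0$ that vanishes on $[\mb_k,\infty)$ and satisfies $|g-u_k^0|\le\tau/4$. Let $\Gamma(s):=\Gamma_0(s-1/n)$, where $\Gamma_0\ge1$ is smooth, equals $s^{-2}$ near $0$, and is constant on $[\eta_0/2,\infty)$. For $x_k>1/n$ and $|\xi_k|\le1$ consider
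\[
H:=\xi_k(u_k-g(x_k))+M(w+\omega)^2-\tau\Gamma(x_k).
\]
Suppose that $H$ has a positive maximum and that $4M\omega^2\le\tau/4$. There $\xi_k(u_k-g)\ge\frac34\tau\Gamma$, so $|\partial_kw|\ge\tau\Gamma/2$.

The terms $-\xi_k\chi'\beta(u_k)$ and $-\xi_k\chi\beta'(u_k)g'$ in $\cL H$ are nonnegative if $\xi_k<0$. They vanish if $\xi_k>0$, because then $u_k\ge\frac34\tau>2n^{-3}$ for large $n$. Since $|G_k|\le C(1+|\partial_kw|)$, we get from \eqref{chain} and \eqref{first}
\[
0\ge\cL H\ge2\nu M(\partial_kw)^2-C_\tau(\Gamma^2+|\partial_kw|)-CM\omega .
\]
If $M=M(\tau)$ is large, this is eventually impossible. Hence $|\partial_kw|\le2\tau\Gamma$. The gradient bound follows because $\theta_n\Gamma\le C$, and it implies \eqref{pos}.

\emph{Step 3: the remaining bounds.} Interpolation in $x_k$ gives $\partial_k(\Psi-\Psi^0)=o(1)$ on $P\cap\{x_k\ge\mb_k-\eta_1\}$. Therefore
\[
G_k=\tilde\mu\,\partial_kw+T_k'(x_k)\big(\Psi_k'(T_kx_k)+o(1)\big)\qquad\text{for }x_k\ge\mb_k-\eta_1 .
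\]
This proves \eqref{nondeg}, and also $G_k\ge\tilde\mu u_k$ for $x_k\ge\mb_k$.

Now let $\zeta(s):=\tau((\mb_k+\eta-s)^+)^3$ with a small fixed $\tau$. Consider $H:=\xi_ku_k-\zeta(x_k)$ for $x_k\ge\mb_k$ and $\xi_k\in[0,1]$. Eventually $H<0$ at $x_k=\mb_k$. At a positive maximum $\xi_k=1$. If $\beta'(u_k)\ne0$ there, then $\zeta<2n^{-3}$, so $n|\zeta'|\le C/n$. Thus
\[
\cL H\ge G_k-C(\tau+1/n)\mathbf 1_{\{x_k<\mb_k+\eta\}}>0,
\]
a contradiction. This proves \eqref{neg}.

Finally let $H:=-u_k-Mx_k/n-((x_k-\mb_k-3\eta_1)^+)^3$ on the slab in \eqref{nondeg}. Eventually $H<0$ at both ends. At a positive maximum $\beta'(u_k)=-n$, so $\cL H\ge M(1-a_k/n)-C>0$ for large $M$. Together with \eqref{pos}, this proves \eqref{low}.
\end{proof}

The next lemma joins neighbouring faces. We write $\mathbf e_j$ for the $j$-th unit vector.

\begin{lem}\label{lem:face}
Let $t=1$ and $j\in I$, and let $\hat w$ be the solution on $\cO_{I\setminus\{j\}}$. Then
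\begin{equation}\label{glue}
|w(x)-\hat w(x^{(j)})|\le o(1)\,x_j+C/n\qquad\text{for }x_j\le\eta_0 .
\end{equation}
For each small fixed $\eta>0$, with $C$ independent of $\eta$,
\begin{equation}\label{quot}
|w(x+h\mathbf e_j)-w(x)|\le(C\eta^2+o(1))h+C/n\qquad\text{for }1/n\le x_j\le\eta,\ 0<h\le\eta .
\end{equation}
\end{lem}

\begin{proof}
On $\{x_j\le\eta_0\}$ we have $\chi(x_j)=0$ and $T_jx_j=x_j$. By the mean value theorem, each of the two differences $d$ satisfies an equation
\[
\cA^nd+\sum_{l\ne j}\chi(x_l)c_l\,\partial_ld+n(d\circ T-d)-\tilde\mu d=S,\qquad|c_l|\le n .
\]

For the first difference,
\[
S=\big(\tilde\mu(x)-\tilde\mu(x^{(j)})\big)\hat w+\tilde\Psi(x)-\tilde\Psi(x^{(j)})-\varsigma_j^2\Psi_j(x_j),
\]
where the data at $x^{(j)}$ are those of the lower face. This is $O(1/n)$ for $x_j\le1/n$ and $o(1)$ otherwise. Also $d=o(1)$ at $x_j=\eta_0$. Choose $c$ with $\cA_j(1-e^{-cs})<0$. Comparison with $o(1)(1-e^{-cx_j})+C/n$ gives \eqref{glue}.

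For the second difference, $|S|\le Ch$ because the data are Lipschitz. At $x_j=1/n$ and at $x_j=\eta$ we have $|d|\le o(1)h+C/n$, by \eqref{glue} and Lemma \ref{lem:first} respectively. For small $\eta$ we have $\cA_j[s(\eta-s)]\le-b_j^2/2$ on $[0,\eta]$. Comparison with $Chx_j(\eta-x_j)+o(1)h+C/n$ gives \eqref{quot}.
\end{proof}

\subsection{\textit{Weighted Diagonal Dominance}}
Define
\[
\cD_k:=\partial_ku_k+4\sum_{j\ne k}\theta_n(x_j)|\partial_ju_k| .
\]

\begin{lem}\label{lem:second}
There is $\eta_2\in(0,\eta_1)$ such that eventually the following holds for every $k$. On $\{\mb_k-\eta_2\le x_k\le\mb_k+2\eta_1\}$,
\begin{equation}\label{dom}
\cD_k\le C/n,\qquad\sum_j\theta_n(x_j)|\partial_ju_k|\le C(u_k^++1/n)^{1/2}.
\end{equation}
For every $\eta>4/n$ and every $j$, we have $\theta_n(x_j)|\partial_ju_k|\le C_\eta$ on $\{\eta\le x_k\le\mb_k-\eta_2\}$.
\end{lem}

\begin{proof}
In Steps 1--3 we assume that
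\begin{equation}\label{hyp}
\cD_l\le0\quad\text{on }\{x_l\ge\eta_0,\ n^{-3}<u_l<2n^{-3}\},\quad\text{for every }l .
\end{equation}
Step 4 removes this assumption. By \eqref{pos}, the function $\chi(x_l)\beta(u_l)$ vanishes identically for $x_l\le3\eta_0$, so no derivatives of $\chi$ appear below. We abbreviate $\beta_l'':=\chi(x_l)\beta''(u_l)$.

\emph{Step 1: a differential inequality.} Let $\psi(p):=((1-p)^+)^3/(2p-1)$ for $p>\frac12$, and $\psi:=+\infty$ otherwise. On $(\frac12,\infty)$ the function $\psi$ is $C^2$ and nonincreasing, and $|\psi'|+|\psi''|\le C(1+\psi'^2)$. For $\xi\in[-4,4]^I$ define
\[
\Phi(x,\xi):=\sum_{j:\,\xi_j\ne0}|\xi_j|\,\psi(p_j),\qquad p_j:=\frac{2(x_j-1/n)}{\eta_0|\xi_j|^{1/2}} .
\]
This function is nonnegative, lower semicontinuous, and invariant under $(x,\xi)\mapsto(Tx,T'(x)\xi)$. Its $j$-th term vanishes if $|\xi_j|\le4\theta_n(x_j)$, in particular if $x_j\ge2\eta_0$. If $\Phi<\infty$, then $|\xi_j|\le16\theta_n(x_j)$ for all $j$.

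We consider two situations, each with a fixed compact interval $J$ for $x_k$:
\begin{itemize}
\item[(I)] $J\subset(0,\mb_k)$, $v:=u_k-u_k^0$, and $\xi\in[-4,4]^I$;
\item[(II)] $J=[\mb_k-\eta_1,\mb_k+3\eta_1]$, $v:=u_k$, and $\xi\in[-4,4]^I$ with $\xi_k=1$.
\end{itemize}
We claim that if $\xi$ maximizes $\xi\cdot\nabla v(x)-\Phi(x,\xi)$, then
\begin{equation}\label{key}
\cL(\xi\cdot\nabla v-\Phi)\ge-C_J(1+|\nabla^nv|^2)-\beta_k''\,\partial_ku_k\,(\xi\cdot\nabla u_k).
\end{equation}

Since $\xi_j=0$ whenever $x_j\le1/n$, differentiating \eqref{first} in the direction $\xi$ gives
\begin{equation}\label{secondeq}
\cL(\xi\cdot\nabla u_k)=\xi\cdot\nabla G_k-\sum_l\beta_l''\,\partial_lu_k\,(\xi\cdot\nabla u_l).
\end{equation}
Tameness, Lemma \ref{lem:first} and $|\xi_j|\le16\theta_n(x_j)$ show that $|\xi\cdot\nabla G_k-\tilde\mu\,\xi\cdot\nabla u_k|\le C_J$. In situation (I) we have $\chi(x_k)\beta'(u_k)=\beta_k''=0$ by \eqref{pos}, so subtracting $u_k^0$ adds only a bounded term.

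Next let $l\ne k$ be such that $\beta_l''\partial_lu_k\ne0$. Then $x_l\ge3\eta_0$, so $\Phi$ does not depend on $\xi_l$. Maximality gives $\xi_l=4\,{\rm sgn}(\partial_lu_k)$. Since $|\xi_j/\xi_l|\le4\theta_n(x_j)$, assumption \eqref{hyp} yields
\[
\partial_lu_k\,(\xi\cdot\nabla u_l)=4|\partial_lu_k|\,\frac{\xi}{\xi_l}\cdot\nabla u_l\le4|\partial_lu_k|\,\cD_l\le0 .
\]
So the terms with $l\ne k$ in \eqref{secondeq} have the favourable sign.

It remains to bound $\cL\Phi$. If $\xi_j\ne0$ and $p_j<1$, we are free to decrease $|\xi_j|$. Maximality then gives
\[
|\partial_jv|\ge\psi(p_j)-\tfrac12p_j\psi'(p_j)\ge\tfrac14|\psi'(p_j)| .
\]
Hence $|\partial_j\Phi|+|\partial_{jj}\Phi|\le C(1+|\nabla^nv|^2)$ for all $j$. The drift $\chi(x_j)\beta'(u_j)$ vanishes wherever $\partial_j\Phi\ne0$. This proves \eqref{key}.

\emph{Step 2: below the barrier.} Fix $\eta,\eta'>0$ and use (I) with $J=[\eta/2,\mb_k-\eta'/2]$. In this step the constants depend on $J$. Let $\Gamma\ge1$ be smooth in the interior of $J$, and equal to the inverse square of the distance to $\partial J$ near $\partial J$. Put $\sigma:=\sup_{\{x_k\in J\}}|v|$ and, for $\tau\in(0,1]$,
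\[
H:=\xi\cdot\nabla v-\Phi+Mv^2-\tau\Gamma(x_k).
\]
If the maximum of $H$ exceeds $M\sigma^2$, then $\tau\Gamma\le C|\nabla^nv|$ at the maximum point. Since $|\cL v|\le C$, inequalities \eqref{chain} and \eqref{key} give
\[
0\ge\cL H\ge(2\nu M-C\tau^{-2})|\nabla^nv|^2-CM\sigma .
\]
With $M:=C\tau^{-2}/\nu$ we get $|\nabla^nv|\le C\sqrt\sigma$ at that point. In all cases, therefore, $H\le M\sigma^2+C\sqrt\sigma$. Taking $\xi=\pm4\theta_n(x_j)\mathbf e_j$ gives
\begin{equation}\label{inner}
\theta_n(x_j)|\partial_{jk}w|\le C_J(\tau+\tau^{-2}\sigma^2+\sqrt\sigma)\qquad\text{for }\eta\le x_k\le\mb_k-\eta'.
\end{equation}
The smallness of $\epsilon+1/n$ needed here depends on $\eta'$, through \eqref{pos}, but not on $\eta$, provided $\eta>4/n$. By Lemma \ref{lem:first}, $\sigma\le C_\eta$, and $\sigma=o(1)$ for fixed $\eta$. So the left side of \eqref{inner} is bounded, and it is $o(1)$ for fixed $\eta$ and $\eta'$.

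\emph{Step 3: near the barrier.} Let $\Gamma$ now be smooth and nondecreasing, zero on $[0,\mb_k+2\eta_1]$, and equal to $(\mb_k+3\eta_1-s)^{-2}$ near $\mb_k+3\eta_1$. Write $u=u_k$. For $M\ge4$ put
\[
E(s):=M(s+s^2)+\beta(s)/n,\qquad H:=\xi\cdot\nabla u-\Phi+E(u)-\Gamma(x_k),\qquad\xi_k=1 .
\]
The function $e^{2Ms}u_k^0(s)$ is positive for $s<\mb_k$ and vanishes at $\mb_k$. Hence there is $s_k\in(\mb_k-\eta_1,\mb_k)$ with
\[
(u_k^0)'(s_k)+2Mu_k^0(s_k)<0,\qquad4Mu_k^0(s_k)\le1 .
\]
We work on $s_k\le x_k<\mb_k+3\eta_1$. Eventually $E(u)\le1$ and $E'(u)\ge M/2$ there. By Step 2, eventually $H<0$ at $x_k=s_k$.

Suppose that $H$ has a positive maximum. At that point $\Gamma\le1+C|\nabla^nu|$. As $\beta'\Gamma'\le0$, it follows that $\cL\Gamma\le C(1+|\nabla^nu|^2)$. If $\beta''(u)\ne0$, then $\partial_ku\le0$ by \eqref{hyp}, and $\xi\cdot\nabla u\ge-E(u)\ge-C_Mn^{-3}$. Combining \eqref{chain}, \eqref{nondeg} and \eqref{key}, we find
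\[
0\ge\cL H\ge\frac{Mc_0}2+2\nu M|\nabla^nu|^2-C(1+|\nabla^nu|^2)+\beta''(u)\Big(\frac\nu n|\nabla^nu|^2-\frac{C_M}{n^3}|\nabla^nu|\Big).
\]
The constant $C$ comes from situation (II) and does not depend on $M$ or $s_k$. The last term is at least $-C_Mn^{-5}\beta''(u)\ge-C_M/n$. We fix $M$ large, then $s_k$, and eventually obtain a contradiction. Thus $H\le0$. With $\eta_2:=\min_k(\mb_k-s_k)$ this gives
\begin{equation}\label{strictdom}
\cD_k\le-Mu_k\qquad\text{for }\mb_k-\eta_2\le x_k\le\mb_k+2\eta_1 .
\end{equation}

\emph{Step 4: continuity in $t$.} All thresholds above are uniform in $t$. Fix $n$ and the data, and let $\mathcal T$ be the set of $t\in[0,1]$ for which \eqref{hyp} holds. On $\{x_k\ge\eta_0\}$, both $u_k$ and $\cD_k$ are continuous in $t$ in the uniform norm. Hence $\mathcal T$ is closed.

By \eqref{pos} and \eqref{neg}, the set $\{x_k\ge\eta_0,\ \frac12n^{-3}\le u_k\le3n^{-3}\}$ lies in $\{|x_k-\mb_k|<\eta_2\}$. For $t\in\mathcal T$, inequality \eqref{strictdom} gives $\cD_k\le-n^{-3}$ on this set. Hence $\mathcal T$ is open.

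For $t=0$, uniqueness shows that $V$ is a sum of functions of one variable, so $\cD_k=u_k'$. Suppose that $u_k'>0$ at a point of the set in \eqref{hyp}. By \eqref{neg}, $u_k$ then has a local maximum in $(\mb_k-\eta_2,\mb_k+\eta_2)$. There $G_k=\cL u_k\le0$, contrary to \eqref{nondeg}. So $0\in\mathcal T$, and $\mathcal T=[0,1]$.

Now \eqref{strictdom} and \eqref{low} give the first bound in \eqref{dom}, and \eqref{inner} gives the last assertion of the lemma.

\emph{Step 5: a lower bound for $\partial_ku_k$.} By \eqref{low} we may choose $C$ so that $\bar u:=u_k+C/n\ge1/n$ on $\mb_k-\eta_1\le x_k<\mb_k+3\eta_1$. With $\Gamma$ as in Step 3 and a new constant $M$, put
\[
H:=-\partial_ku_k-M\sqrt{\bar u}-\Gamma(x_k).
\]
For large $M$, \eqref{pos} and \eqref{inner} give $H<0$ at the left end. At a positive maximum, $\partial_ku_k<0$ and $(\partial_ku_k)^2\ge M^2\bar u+\Gamma^2$. Identity \eqref{secondeq} with $\xi=\mathbf e_k$ gives $\cL(-\partial_ku_k)\ge-C$ there. By \eqref{chain},
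\[
\cL H\ge\frac{\nu M^3/4-CM}{\sqrt{\bar u}}+\frac{\nu M\Gamma^2}{4\bar u^{3/2}}-C(1+\Gamma^2).
\]
Since $\bar u$ is bounded, this is positive for large $M$. Hence $H\le0$. Together with $\cD_k\le C/n$, this gives the second bound in \eqref{dom}.
\end{proof}

\subsection{\textit{Main Results for Coupled Models}}\label{ss:main}

\begin{proof}[Proof of Proposition \ref{aux}]
\emph{Step 1: the limit.} Fix data with small $\epsilon$, take $t=1$, and let $n\to\infty$. By Lemmas \ref{lem:first} and \ref{lem:second}, the solutions are locally bounded in $W^{2,\infty}$ on each $\cO_I\cap Q$. Along a subsequence they converge in $C^1_{\rm loc}$ to a function $F$. We now write $u_k^n$ for the functions in \eqref{pen} and $u_k:=\partial_kF-\alpha_k$.

By \eqref{glue}, $F$ is continuous across the faces. By Lemma \ref{lem:first} and \eqref{quot}, both $F-f^0$ and its gradient tend to zero uniformly as $\epsilon\to0$. Fix $\eta\le\eta_2/2$. Using also \eqref{neg} and \eqref{low}, we obtain for small $\epsilon$
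\begin{equation}\label{loc}
u_k\ge0,\qquad u_k>0\ \text{ if }x_k\le\mb_k-\eta,\qquad u_k=0\ \text{ if }x_k\ge\mb_k+\eta .
\end{equation}
On compact subsets of $\cO_I\cap Q$, equation \eqref{pen} shows that $\cR$ is the weak limit of $\cR_n:=\sum_k\chi(x_k)\beta(u_k^n)$. Hence $\cR\ge0$, and $\cR=0$ on the open set where all $u_k$ are positive.

\emph{Step 2: regularity.} Let $B_{2\rho}$ be a small closed ball in a fixed compact subset of $\cO_I\cap Q$. Constants may depend on this subset. Let $I'$ be the set of indices $k$ such that $u_k$ has a zero in $B_{2\rho}$. For large $n$ we have $\cR_n=\sum_{k\in I'}\beta(u_k^n)$ on the ball.

For $k\in I'$ the bounds \eqref{dom} hold on the ball. The second of them shows that $\sqrt{u_k}$ is Lipschitz, so $u_k\le C\rho^2$ there. Put $\partial':=\sum_{j\in I'}\partial_j$. As $\theta_n(x_j)=1$ for $j\in I'$, the first bound gives $-\partial'u_k^n\ge c|\nabla u_k^n|-C/n$. Multiply by $-\beta'(u_k^n)\in[0,n]$, sum over $k\in I'$, and use \eqref{pen}:
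\[
c|\nabla\cR_n|\le\partial'\cR_n+C\le-\cA\sum_{k\in I'}u_k^n+C .
\]
We integrate against a cutoff that is supported in $B_{2\rho}$, equals one on $B_\rho$, and has first and second derivatives bounded by $C\rho^{-2}$. After integration by parts, the limit $n\to\infty$ shows that the measure $|\nabla\cR|$ gives $B_\rho$ mass at most $C\rho^{|I|}$. As the ball is arbitrary, $\cR$ is locally Lipschitz. Hence so is $\cA F$, and Schauder theory gives $F\in C^{2,1/2}_{\rm loc}(\cO_I\cap Q)$.

Let $\pi x:=(x_i\wedge(\mb_i+\eta_1))_i$, and extend $F$ to $\cO$ by $F(x):=F(\pi x)+\alpha\cdot(x-\pi x)$. By \eqref{loc} this agrees with $F$ on $Q$ and preserves its regularity. Lemma \ref{lem:second} completes the proof of (a).

\emph{Step 3: the barriers.} In the limit, \eqref{dom} gives
\[
\partial_ku_k+4\sum_{j\ne k}\theta(x_j)|\partial_ju_k|\le0\qquad\text{for }x_k>\mb_k-\eta_2,
\]
and this inequality is preserved by the extension. In this region $u_k$ is thus nonincreasing in every direction $\xi$ with $\xi_k=1$ and $|\xi_j|\le4\theta(x_j)$. By \eqref{loc}, its zero set has the form $\{x_k\ge m_k(x)\}$ with $|m_k-\mb_k|\le\eta$. Moving from a point of the graph of $m_k$ in one of these directions, we remain in the zero set. This gives the local Lipschitz property and \eqref{quarter}, and proves (b).

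Let $x\in Q$ satisfy $x_k\le m_k(x)$ for all $k$. Decrease by the same small amount all coordinates with $x_k=m_k(x)$. By \eqref{quarter} all the inequalities become strict, so $\cR(x)=0$ by continuity. If instead $x_k>m_k(x)$ for some $k$, then $\cA F$ does not depend on $x_k$ near $x$. By \eqref{nondeg}, the nonnegative function $\cR$ is strictly increasing in $x_k$ there, so $\cR(x)>0$. This proves (c).
\end{proof}

We can now carry out the recursion over default states.

\begin{thm}\label{exist}
Let $\lambda^0$ be a reference intensity and $B,\delta>0$. There are $L,\varepsilon>0$ such that, for nonnegative $C^3$ intensities satisfying \eqref{close}, the system \eqref{HJB} has a Lipschitz classical solution $F$. For each $z$ it satisfies Proposition \ref{aux}(b), with $|m_k-\mb_k|\le\delta$. The residual $\cR:=\cJ^\lambda F-\cA F$ vanishes exactly where $x_k\le m_k(x,z)$ for all $k$.
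\end{thm}

\begin{proof}
Any function $F$ with $|F-f^0|\le1$ satisfies $\cJ^\lambda F\ge r\alpha\cdot x-C(1+B)$ on $\cO$, and $\cJ^\lambda F\le C(1+B)$ on $Q$. We can therefore choose $L$ such that, for every $z$ and every such $F$, we have $P\subset[0,L]^N$ and
\begin{equation}\label{far}
\cJ^\lambda F(x,z)>\cJ^\lambda F(\pi x,z)
\end{equation}
whenever $x\notin[0,L]^N$.

We proceed backwards from $z=(1,\dots,1)$. Suppose that the functions $F(\cdot,z^l)$ with $z_l=0$ have been constructed, form a tame family, and tend uniformly to $f^0(\cdot,z^l)$ as $\varepsilon\to0$. Put
\[
\mu:=r+\sum_{l:\,z_l=0}\lambda_l(\cdot,z),\qquad\Psi:=\mu f^0(\cdot,z)-\sum_{l:\,z_l=0}\lambda_l(\cdot,z)F(K_l\,\cdot,z^l).
\]
Tameness is preserved by products and by composition with $K_l$. So these data are tame, and $\Psi\to\Psi^0$ uniformly on $[0,L]^N$. For small $\varepsilon$, Proposition \ref{aux} provides $F(\cdot,z)$, which again satisfies the induction hypothesis. Since $\mu(F-f^0)+\Psi=\cJ^\lambda F$, all assertions hold on $Q$.

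As $\cA F(x,z)=\cA F(\pi x,z)$, it remains to prove \eqref{far} for $x\in[0,L]^N\setminus Q$. On $[0,L]^N$ the functions $\cJ^\lambda F$ are tame and tend uniformly to $\Psi^0$. By interpolation and \eqref{eta1}, for small $\varepsilon$ we have $\partial_k\cJ^\lambda F\ge c_0$ there when $\mb_k+\eta_1\le x_k\le\mb_k+2\eta_1$. Pass from $\pi x$ to $x$ one coordinate at a time. A step ending at or below $\mb_k+2\eta_1$ increases $\cJ^\lambda F$ by this derivative bound. A longer step increases it by the second part of \eqref{eta1} and uniform convergence.
\end{proof}

\section{Proof of Verification Theorem}\label{sec:ver}

\begin{proof}[Proof of Theorem \ref{main}]
Let $F$, $m_i$ and $\cR$ be as in Theorem \ref{exist}, and put $u_i:=\partial_iF-\alpha_i$.

\emph{Step 1: the reflection problem.} Start at $(x,z)$ and put $Y_i(t):=x_i+a_it-b_iW_i(t)$ for $i\in I(x)$, the other coordinates being zero. By the one-dimensional Skorokhod lemma, before the next default or ruin, \eqref{Sk} is equivalent to
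\begin{equation}\label{fix}
D_i(t)=\sup_{s\le t}\big(Y_i(s)-m_i(Y(s)-D(s),z)\big)^+,\qquad i\in I(x).
\end{equation}
Let $I':=\{i:x_i>2\eta_0\}$. Consider the times before some $Y_i$, $i\in I(x)$, reaches zero or has oscillation $\eta_0$. Since $m_i\ge3\eta_0$, the right side of \eqref{fix} then always lies in the set of paths with
\[
D_i=0\quad(i\notin I'),\qquad Y_i-D_i\ge\eta_0\quad(i\in I').
\]
On this set it is a contraction in the uniform norm, by \eqref{quarter}. Hence \eqref{fix} has a unique solution. By Picard iteration it is adapted, and continuous after the initial payment.

As $Y$ is uniformly continuous on bounded intervals, repeating the construction reaches the next default or ruin. At that time we restart from the new state, possibly with a lump payment. There are at most $2N$ such restarts. This proves existence and uniqueness of $D^*$.

\emph{Step 2: optimality.} Let $D$ be admissible, with continuous part $D^c$. Apply It\^o's formula to $e^{-rt}F(X(t),Z(t))$ on each interval on which the face and the default state are constant, first stopping away from the boundary of the face. The stopping can be removed because $F$ is Lipschitz on $\cO$ and $\cR\ge0$.

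We have $X_i(t)\le x_i+\sup_{s\le t}(a_is-b_iW_i(s))$, and $\lambda$ is bounded. So the local martingales are martingales, and $e^{-rt}\E F(X(t),Z(t))\to0$. We obtain
\begin{align}
F(x,z)-J(x,z,D)={}&\E\int_0^\infty e^{-rt}\cR(X,Z)\,dt+\E\sum_i\int_0^\infty e^{-rt}u_i(X,Z)\,dD_i^c\notag\\
&+\E\sum_{t\ge0}e^{-rt}\big[F(X+\Delta D,Z)-F(X,Z)-\alpha\cdot\Delta D\big](t).\label{gap}
\end{align}
All three terms are nonnegative.

For $D^*$ the first two terms vanish by \eqref{Sk}. At a jump of $D^*$ we have $u_i(X(t),Z(t))=0$ for every $i$ with $\Delta D_i^*(t)>0$. Raising such a coordinate keeps $u_i=0$. Since $u_i\ge0$ is $C^1$ on the face, we have $\partial_iu_k=\partial_ku_i=0$ along the way, so the whole gradient of $F$ is unchanged. Raising these coordinates one after another shows that the third term vanishes too. Hence $F=f$ and $D^*$ is optimal. This also proves (ii).

\emph{Step 3: uniqueness of the optimal strategy.} If $D$ is optimal, all terms in \eqref{gap} vanish. The first gives $X_i\le m_i(X,Z)$ for almost every $t$. This extends to every $t$ by right-continuity, since the face and $Z$ are constant on a right neighbourhood of each time. The second term shows that $D_i^c$ grows only on the barrier.

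If $\Delta D_i(t)>0$, the third term forces $u_i=0$ on the open segment from $X(t)$ to $X(t)+\Delta D_i(t)\mathbf e_i$. Thus $X_i(t)\ge m_i(X(t),Z(t))$. So $D$ satisfies \eqref{Sk}, and $D=D^*$. This proves (iii).

\emph{Step 4: uniqueness of the classical solution.} Let $F_1,F_2$ be classical solutions with at most linear growth. For large $C$, the function $\Lambda(x):=C+|x|^2$ satisfies $\cA\Lambda\le\cJ^\lambda\Lambda$. Let $\tau>0$, and suppose that $g:=F_1-(1+\tau)F_2-\tau\Lambda$ has a positive maximum at $(x,z)$. There $\partial_iF_1>\alpha_i$ for all $i\in I(x)$. Hence $\cA F_1=\cJ^\lambda F_1$, and therefore $\cA g\ge\cJ^\lambda g$. But $\cA g\le0$ and $\cJ^\lambda g\ge rg>0$ at a positive maximum. So $g\le0$. Letting $\tau\to0$ and exchanging $F_1$ and $F_2$ proves (i).
\end{proof}

\section{Conclusions}

Near the two families of separable models, and for a nonsingular correlation matrix, barrier strategies remain optimal for the insurance group. The barrier of each subsidiary must in general respond to the surpluses of the others as well as to the default state. Proposition \ref{sharp} rules out a barrier theorem for all decreasing intensities. It remains open to find explicit sufficient conditions when contagion and surplus dependence are both strong. Singular correlation matrices, for which \eqref{chain} fails, and losses that are not proportional are also not covered.

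\appendix
\section{Proofs of Propositions \ref{curved} and \ref{sharp}}\label{app}

\begin{proof}[Proof of Proposition \ref{curved}]
Let $p_i(s):=f(s\mathbf e_i,\mathbf 0)$ and $\hat p_i(s):=f(s\mathbf e_i,\mathbf 0^{3-i})$, and put $d_i:=p_i-\hat p_i$. We first show that $d_i$ is nondecreasing. With $q_i(s):=r+\gamma_i(s)+\gamma_{3-i}(0)$, the system \eqref{HJB} gives
\begin{equation}\label{d}
\cA_id_i\le q_id_i-c_i\hat p_i
\end{equation}
up to the barrier of $\hat p_i$, with equality up to the smaller of the two barriers.

Suppose that $(s_1,s_2)$ is a maximal interval on which $d_i'<0$. On it $\hat p_i'>\alpha_i$, so $s_2$ does not exceed the barrier of $\hat p_i$. By maximality, $s_1$ does not exceed the barrier of $p_i$. At $s_2$ we have $d_i'=0\le d_i''$, so $d_i\ge c_i\hat p_i/q_i$ there. At $s_1$ the reverse inequality holds: either $s_1=0$, or $d_i''\le0=d_i'$ and \eqref{d} is an equality. Since $c_i\hat p_i/q_i$ is increasing, $d_i(s_1)<d_i(s_2)$, a contradiction. Equality in \eqref{d} near $0$ also shows that $d_i$ cannot vanish on an initial interval. Thus $d_i>0$ on $(0,\infty)$.

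Now suppose that constant barriers $\ell=(\ell_1,\ell_2)$ in the state $\mathbf 0$ are optimal for all initial surpluses. By Theorem \ref{main}(iii), their initial payments agree with those of $D^*$. Hence $0<\ell_i<\infty$ and $m_i(\cdot,\mathbf 0)=\ell_i$ on the rectangle $[0,\ell_1]\times[0,\ell_2]$.

The function $g(x):=f(x,\mathbf 0)-p_1(x_1)-p_2(x_2)$ vanishes on the axes and satisfies $\partial_ig=0$ on the side $x_i=\ell_i$. Off the axes it satisfies $\cA g=\mu g-S$ in the rectangle, where
\[
\mu:=r+\gamma_1(x_1)+\gamma_2(x_2),\qquad S:=\sum_{i=1}^2\big(\gamma_i(0)-\gamma_i(x_i)\big)d_{3-i}(x_{3-i}).
\]
At the corner $\ell$, each of $\partial_if$ and $p_i'$ attains its minimum $\alpha_i$. So the first and second derivatives of $g$ vanish there, and $g(\ell)=S(\ell)/\mu(\ell)>0$. By monotonicity, $S\le\mu\,g(\ell)$ on the rectangle.

Run the reflected diffusion from $\ell$, without defaults, until the time $\tau$ at which it hits an axis. It\^o's formula gives
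\[
g(\ell)=\E\int_0^\tau e^{-\int_0^t\mu(X)ds}S(X(t))\,dt\le g(\ell)\,\E\big[1-e^{-\int_0^\tau\mu(X)ds}\big]<g(\ell),
\]
because $\mathbb P(\tau<\infty)>0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
We omit the index $1$. Smooth the function $\min\{c(t-1)^+,c'\}$, with $c'$ slightly larger than $c/(c-1)$. This gives a function $\phi$ and numbers $0<t_0<t_1$ such that $0\le\phi'\le c$, $\phi=0$ on $(-\infty,\frac12]$, $\phi$ is constant on $[t_1,\infty)$, and
\[
\phi(t_0)>t_0,\qquad\phi(t_1)<t_1,\qquad\int_0^t(s-\phi(s))\,ds>0\quad(t>0).
\]
Let $q_0:=r+\gamma^0$, and let $m$ be the optimal barrier for the constant intensity $\gamma^0$. For small $h>0$ define $q=r+\gamma$ by
\[
\frac a{q(x)}=\frac a{q_0}+h\,\phi\Big(\frac{x-m}h\Big).
\]
Then $\gamma$ is smooth, positive and nonincreasing, $\gamma-\gamma^0=O(h)$, and $-a\gamma'\le cq^2$.

Let $\cA\psi=q\psi$ with $\psi(0)=0$ and $\psi'(0)=1$. As in Lemma \ref{lem:ref}, $\psi''<0$ on $[0,m)$ and $\psi(m)=a\psi'(m)/q_0$. Since $\frac12b^2\psi''=q(\psi-a\psi'/q)$, Taylor expansion gives
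\[
\psi''(m+ht)=\frac{2q_0}{b^2}\psi'(m)\,h\,(t-\phi(t))+O(h^2t),\qquad0\le t\le t_1 .
\]
For small $h$ it follows that $\psi'>\psi'(m)$ on $(m,m+ht_1]$ and that $\psi''(m+ht_1)>0$. Beyond this point $q$ is constant, and $\psi'''$ would be positive at a first zero of $\psi''$. So $\psi''$ stays positive, and $m$ is the unique minimizer of $\psi'$.

A barrier $\ell>0$ has value $\alpha\psi(x)/\psi'(\ell)$ for $x\le\ell$, and the barrier $0$ has value $\alpha x$. Comparing these for small $x$ shows that only the barrier $m$ can be optimal for all initial surpluses. Its value $v$ satisfies, at $x_0:=m+ht_0$,
\[
(\cA v-qv)(x_0)=\alpha\,q(x_0)\,h\,(\phi(t_0)-t_0)>0 .
\]
By Dynkin's formula, it is strictly better at $x_0$ to wait until the surplus leaves a small interval and only then to use the barrier $m$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS} {\sc H.~Albrecher, H.~U. Gerber, and E.~S.~W. Shiu}, {\em The optimal dividend barrier in the Gamma--Omega model}, European Actuarial Journal, 1 (2011), pp.~43--55.

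\bibitem{AT} {\sc S.~Asmussen and M.~Taksar}, {\em Controlled diffusion models for optimal dividend pay-out}, Insurance: Mathematics and Economics, 20 (1997), pp.~1--15.

\bibitem{AWZ} {\sc B.~Avanzi, B.~Wong, and J.~Zhu}, {\em Balancing shareholder value and financial stability under a reduced-form liquidation model}, Preprint, arXiv:2606.28706 (2026).

\bibitem{BER} {\sc A.~Bodnariu, N.~Engler, and N.~Rodosthenous}, {\em Outrunning the Omega clock: a singular control problem for dividend optimisation with ruin and time-in-distress default}, Preprint, arXiv:2601.21705 (2026).

\bibitem{Caf} {\sc L.~A. Caffarelli}, {\em The obstacle problem revisited}, Journal of Fourier Analysis and Applications, 4 (1998), pp.~383--402.

\bibitem{CQ} {\sc X.~Chen and S.~Qian}, {\em Regularity of concave singular control value functions}, Preprint, arXiv:2609.23028 (2026).

\bibitem{Finetti} {\sc B.~de~Finetti}, {\em Su un'impostazione alternativa della teoria collettiva del rischio}, Transactions of the XVth International Congress of Actuaries, 2 (1957), pp.~433--443.

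\bibitem{DF} {\sc J.~Dianetti and G.~Ferrari}, {\em Multidimensional singular control and related Skorokhod problem: sufficient conditions for the characterization of optimal controls}, Stochastic Processes and their Applications, 162 (2023), pp.~547--592.

\bibitem{Evans} {\sc L.~C. Evans}, {\em A second order elliptic equation with gradient constraint}, Communications in Partial Differential Equations, 4 (1979), pp.~555--572.

\bibitem{HR} {\sc J.~M. Harrison and M.~I. Reiman}, {\em Reflected Brownian motion on an orthant}, The Annals of Probability, 9 (1981), pp.~302--308.

\bibitem{JP} {\sc Z.~Jiang and M.~Pistorius}, {\em Optimal dividend distribution under Markov regime switching}, Finance and Stochastics, 16 (2012), pp.~449--476.

\bibitem{JLYY} {\sc Z.~Jin, H.~Liao, Y.~Yang, and X.~Yu}, {\em Optimal dividend strategy for an insurance group with contagious default risk}, Scandinavian Actuarial Journal, 2021(4) (2021), pp.~335--361; arXiv:1909.09511.

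\bibitem{Krylov} {\sc N.~V. Krylov}, {\em Lectures on Elliptic and Parabolic Equations in H\"older Spaces}, American Mathematical Society, Providence, 1996.

\bibitem{MR} {\sc D.~Mata and J.-F. Renaud}, {\em Optimality of a barrier strategy in a spectrally negative L\'evy model with a level-dependent intensity of bankruptcy}, arXiv:2409.13849 (2024).

\bibitem{QJL1} {\sc M.~Qiu, Z.~Jin, and S.~Li}, {\em Optimal dividend strategies with reinsurance under contagious systemic risk}, SIAM Journal on Control and Optimization, 60(3) (2022), pp.~1269--1293.

\bibitem{QJL2} {\sc M.~Qiu, Z.~Jin, and S.~Li}, {\em Optimal risk sharing and dividend strategies under default contagion: a semi-analytical approach}, Insurance: Mathematics and Economics, 113 (2023), pp.~1--23.

\bibitem{SLG} {\sc S.~E. Shreve, J.~P. Lehoczky, and D.~P. Gaver}, {\em Optimal consumption for general diffusions with absorbing and reflecting barriers}, SIAM Journal on Control and Optimization, 22 (1984), pp.~55--75.

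\bibitem{SS} {\sc H.~M. Soner and S.~E. Shreve}, {\em Regularity of the value function for a two-dimensional singular stochastic control problem}, SIAM Journal on Control and Optimization, 27 (1989), pp.~876--907.

\bibitem{WCM} {\sc S.~A. Williams, P.-L. Chow, and J.-L. Menaldi}, {\em Regularity of the free boundary in singular stochastic control}, Journal of Differential Equations, 111 (1994), pp.~175--201.

\end{thebibliography}

\end{document}
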